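\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newtheorem*{thmthree}{Theorem 3}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ahat}{\hat{\alpha}}
\newcommand{\astar}{\alpha^{\ast}}
\newcommand{\abar}{\bar{\alpha}}
\newcommand{\Sbar}{\bar{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Sharp Guarantees for Auxiliary Task Reweighting}
\author{Claude}
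\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a main task has few labels, the weighted likelihood of auxiliary tasks can serve as its prior. The best weights bring this prior closest to the true prior in Kullback--Leibler divergence, but they must be chosen without seeing the true prior. Shi et al.\ (2020) bounded the excess divergence of a surrogate objective, assuming that all densities are constant on the support of the true prior and that a separation condition holds. In this work, we first prove the sharp bound for the same objective, including its leading constant $1/e$. The bound needs weaker assumptions, is never larger than the earlier one, and can tend to zero while the earlier one diverges. We then drop both assumptions and determine what the best reweighting rule can achieve. If the auxiliary log-likelihoods vary by $\delta$ on the support and the relative overlap with the overfitting region is $\varepsilon<1$, the minimax excess is $(1+O(\delta))\,\delta\varepsilon$ as $\delta\to0$, for any number of tasks. It has order $\delta\min\{1,\varepsilon e^{\delta}\}$ for all $\delta$, and it is infinite once $\varepsilon\ge1$. In particular, exactly optimal weights can be recovered whenever the earlier theorem promises an excess below two nats. We also give an algorithm that attains the optimal order, for bounded $\delta$ and $\varepsilon<1/2$, from posterior samples and one convex program.
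\end{abstract}

\section{Introduction}

Labels are often the most expensive part of a learning system, and in many applications only a few can be obtained. Much research therefore asks how other sources of supervision can replace them.

Auxiliary tasks are one such source. Their losses are added to the main loss, and the benefit depends on the weight that each receives. Several methods adjust these weights during training~\cite{chen2018gradnorm,du2018adapting,lin2019adaptive}. Shi, Hoffman, Saenko, Darrell and Xu~\cite{shi2020} gave the problem a Bayesian formulation. The weighted auxiliary likelihood is a prior for the main task, and the ideal weights minimize its divergence from the true prior. Their main theorem shows that a surrogate objective, which does not involve the true prior, yields nearly ideal weights.

However, that theorem covers a narrow situation. Every likelihood must be exactly constant on the support of the true prior, which excludes nonconstant analytic likelihoods on $\mathbb R^d$. A separation condition requires the overlap with the overfitting region to be bounded from \emph{below}, although the same overlap must be small for the bound to be useful. There is also no lower bound, so one cannot tell whether the error comes from the analysis, from the objective, or from the problem.

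In this work, we separate these three sources of error (Table~\ref{tab:overview}). We first find the sharp bound for the surrogate objective. It is governed by the posterior odds of overfitting under the ideal weights alone. We then show that the remaining error is due to the objective: in the flat setting of~\cite{shi2020}, another rule has zero excess up to an exact threshold on the overlap. Finally, we remove flatness and separation, and determine the minimax excess up to universal constants, with the exact leading constant when the likelihoods vary little on the support.

\begin{table}[t]\small
\centering
\caption{Guarantees on the excess divergence. The symbols are defined in Sec.~\ref{sec:main}. Under the hypotheses of~\cite{shi2020} we have $\omega=\delta=0$, $\eta L\le U$ and $\varepsilon\le U/2$, and $U/(\eta L)$ can be arbitrarily large.}
\label{tab:overview}
\vspace{0.5em}
\begin{tabular}{llll}
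\toprule
 & Weights & Conditions & Excess\\
\midrule
Shi et al.~\cite{shi2020} & surrogate & flat, separated & $U$\\
\midrule
Theorem~\ref{thm:surrogate} & surrogate & nearly flat, weakly separated & $\eta L/(1+\eta)+3\omega^2$\\
Theorem~\ref{thm:surrogate} & surrogate & flat, weakly separated & $(1/e+o(1))\,\eta L$ \ (tight)\\
Theorem~\ref{thm:minimax} & minimax & flat, $\varepsilon<1$ & $0$\\
Theorem~\ref{thm:minimax} & minimax & $\varepsilon<1$ & $(1+O(\delta))\,\delta\varepsilon$ \ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Learning the Best Prior through Task Reweighting}
\label{sec:main}

Consider a main task with data $\cT_m$ and $K\ge2$ auxiliary tasks with data $\cT_{a_1},\dots,\cT_{a_K}$. They share a parameter $\theta\in\Theta\subseteq\mathbb R^d$. Let $p^m(\theta)\propto p(\cT_m\mid\theta)$ be the normalized main likelihood. Let $p^\ast$ be the true prior, $S=\{p^\ast>0\}$, and $\Sbar=\Theta\setminus S$. Integrals are with respect to Lebesgue measure, and $\osc_S F=\sup_SF-\inf_SF$. In this section we recall the formulation and the known guarantee, and then state our results.

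\subsection{How Much Information Do We Lose: The Excess Divergence}

The weights in~\cite{shi2020} are nonnegative and sum to $K$. We absorb this factor by setting $u_k(\theta)=K\log p(\cT_{a_k}\mid\theta)$, and let $\alpha$ range over the probability simplex $\cA\subset\mathbb R^K$. Throughout, each $u_k$ is finite and $\int e^{u_k}<\infty$. The surrogate prior is
\begin{equation}
p_\alpha(\theta)=e^{\langle\alpha,u(\theta)\rangle-\psi(\alpha)},\qquad \psi(\alpha)=\log\int e^{\langle\alpha,u\rangle}.
\end{equation}
The function $\psi$ is convex by H\"older's inequality. It is continuous by dominated convergence, since $e^{\langle\alpha,u\rangle}\le\sum_ke^{u_k}$.

In Baxter's model~\cite{baxter1997}, the information needed to learn the task from the prior $p_\alpha$ is the entropy of $p^\ast$ plus $KL_\alpha=D_{\rm KL}(p^\ast\,\|\,p_\alpha)$. The information lost by using $\alpha$ in place of the ideal weights $\astar$ is therefore the \emph{excess}
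\begin{equation}
\label{eq:excess}
\cE(\alpha)=KL_\alpha-KL_{\astar}=\max_{\beta\in\cA}E_{p^\ast}\log\frac{p_\beta}{p_\alpha}.
\end{equation}
We take the last expression as the definition, and write $\cE_P$ when the true prior is $P$. In all our results $u$ is bounded on $S$, so $\cE$ is finite, continuous and convex.

\subsection{Reweighting with a Surrogate Objective}

Joint training corresponds to the posterior $p^J_\alpha\propto p^mp_\alpha$. The main theorem of~\cite{shi2020} concerns
\begin{equation}
\label{eq:surrogate}
\ahat\in\argmin_{\alpha\in\cA}f(\alpha),\qquad f(\alpha)=E_{\theta\sim p^J_\alpha}\log\frac{p^m(\theta)}{p_\alpha(\theta)}.
\end{equation}
To state it, split the evidence $\int p^mp_\alpha$ into
\[
x_\alpha=\int_Sp^mp_\alpha\qquad\text{and}\qquad z_\alpha=\int_{\Sbar}p^mp_\alpha .
\]
The second part is the overlap with the overfitting region. Write $x_\ast,z_\ast$ for the values at $\astar$. Keeping the names of the constants in~\cite{shi2020}, let
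\[
\gamma_1=\inf_\alpha z_\alpha,\quad \gamma_2=\sup_\alpha z_\alpha,\quad C_3=\int_{\Sbar}(p^m)^2,\quad C_4=\sup_\alpha\int_{\Sbar}p_\alpha^2 .
\]
The hypotheses of that theorem are as follows.
\begin{itemize}
\item[(S1)] \emph{Flatness.} The prior $p^\ast$ is uniform on $S$, and $p^m$ and every $p_\alpha$ are constant on $S$. In this case $v$ denotes the volume of $S$ and $m_0$ the value of $p^m$ there. We put $C_1=\log(vm_0)\le0$ and $C_5=C_4vm_0^2$.
\item[(S2)] \emph{Separation.} $\displaystyle \frac{x_\ast(KL_{\astar}+C_1)+z_\ast\log(C_3/z_\ast)}{x_\ast+z_\ast}\le\log\frac{\gamma_1}{C_4}$.
\item[(S3)] $\gamma_2\le\min\{C_3,C_4\}/e$.
\end{itemize}
Its conclusion, with the constants from its proof, is
\begin{equation}
\label{eq:old}
\cE(\ahat)\le U:=\frac{\gamma_2^2}{C_5}\log\frac{C_3C_4e^{-C_1}}{\gamma_2^2}.
\end{equation}

\subsection{Our Approach}
\label{sec:approach}

The guarantee~\eqref{eq:old} leaves three problems:
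\begin{itemize}
\item \textbf{Sharp Rate (P1)}: What is the true worst-case excess of $\ahat$?
\item \textbf{Optimal Rule (P2)}: What can the best rule achieve, without (S1) and (S2)?
\item \textbf{Finite Samples (P3)}: Can this accuracy be reached from finitely many posterior samples?
\end{itemize}

\paragraph{Sharp Rate (P1)}
The relevant quantities are
\begin{equation}
\label{eq:eta}
\eta=\frac{z_\ast}{x_\ast},\qquad B=\frac{C_3}{x_\ast^2}\int_Sp_{\astar}^2,\qquad L=\log\frac B\eta .
\end{equation}
Here $\eta$ is the posterior odds of overfitting under the ideal weights. None of the three depends on any other weight vector.

\begin{theorem}
\label{thm:surrogate}
(Informal version) Suppose that the log-densities vary by at most $\omega$ on $S$, and that a weaker form of \textup{(S2)} holds. Then
\[
\cE(\ahat)\le\frac{\eta L}{1+\eta}+3\omega^2 .
\]
If $\omega=0$, then $\cE(\ahat)\le(1/e+o(1))\,\eta L$ as $L\to\infty$ with $\eta L$ bounded. The constant $1/e$ cannot be reduced, even under \textup{(S1)--(S3)}.
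\end{theorem}

Appendix~\ref{app:one} gives the nonasymptotic statement and its proof, and Proposition~\ref{prop:tight} gives the tightness. Our bound is nearly linear in the overlap, whereas $U$ looks quadratic. Nevertheless ours is the smaller one, because (S2) forces the denominator $C_5$ to shrink with the overlap. More precisely, (S2) implies $\Lambda:=\gamma_1x_\ast/C_5\ge1$, and Corollary~\ref{cor:compare} shows that under (S1)--(S3),
\begin{equation}
\label{eq:gain}
\eta L\le\frac{1+\frac12\log\Lambda}{\Lambda}\,U\le U .
\end{equation}
Thus the gain grows with the margin by which the separation condition holds.

\paragraph{Optimal Rule (P2)}
The motivation in~\cite{shi2020} is that $p^m$ covers the true prior together with an overfitting region. We use this idea as a definition, with no flatness or separation.

\begin{definition}
\label{def:adm}
A density $P$ is \emph{$(\delta,\varepsilon)$-admissible} for $(p^m,u)$ if $\osc_{\{P>0\}}u_k\le\delta$ for all $k$, and there is $\lambda>0$ such that $\lambda P\le p^m$ and
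\begin{equation}
\label{eq:adm}
\sup_{\alpha\in\cA}\int(p^m-\lambda P)\,p_\alpha\le\varepsilon\,\max_{\alpha\in\cA}\int\lambda P\,p_\alpha .
\end{equation}
We call $\varepsilon$ the \emph{relative overlap}.
\end{definition}

The fraction $\lambda$ is unknown and may be arbitrarily small. The overfitting part $p^m-\lambda P$ may also have mass inside the support of $P$. Under (S1), take $\lambda=vm_0$. Since $x_\alpha=m_0e^{-KL_\alpha}$ is largest at $\astar$, the true prior is then admissible with
\begin{equation}
\label{eq:flatadm}
\delta=0,\qquad\varepsilon=\gamma_2/x_\ast .
\end{equation}

A reweighting rule sees $p^m$ and $u$, and knows $\delta$ and $\varepsilon$. The best guarantee that any rule can offer is
\begin{equation}
\label{eq:minimax}
\cR_K(\delta,\varepsilon)=\sup_{(p^m,u)}\ \min_{\alpha\in\cA}\ \sup_{P\text{ admissible}}\cE_P(\alpha),
\end{equation}
where the outer supremum is over all instances, in any dimension, that have an admissible prior. We call a minimizer in~\eqref{eq:minimax} the \emph{minimax weights}. Randomization cannot reduce the expected excess, because $\cE_P$ is convex.

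\begin{theorem}
\label{thm:minimax}
(Simplified version) For all $K\ge2$, $\delta\ge0$ and $0\le\varepsilon<1$,
\[
e^{-\delta}\,\delta\varepsilon\le\cR_K(\delta,\varepsilon)\le e^{2\delta}\,\delta\varepsilon ,
\]
and $\cR_K(\delta,\varepsilon)$ equals $\delta\min\{1,\varepsilon e^\delta\}$ up to universal constant factors. For $\varepsilon\ge1$ it is infinite.
\end{theorem}

The full version and proof are in Appendix~\ref{app:two}. For the optimal rule the two imperfections multiply, so an overlap below the threshold causes no error unless the likelihoods also vary on $S$. Under (S1)--(S3) we have $\gamma_2/x_\ast\le U/2$ (Corollary~\ref{cor:compare}). Hence \emph{whenever the bound $U$ is below $2$, the minimax weights have zero excess}.

\paragraph{Finite Samples (P3)}
The minimax weights involve a supremum over densities, and we do not claim that they are efficiently computable. A simpler rule loses only a constant factor when $\delta$ is bounded. Fix pilot weights $\abar$, and let
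\begin{equation}
\label{eq:pi}
\pi=\frac{\int(p^m-\lambda p^\ast)\,p_{\abar}}{\int p^mp_{\abar}}
\end{equation}
be their posterior probability of overfitting. If $\abar$ maximizes the evidence $\int p^mp_\alpha$, then~\eqref{eq:adm} gives $\pi\le\varepsilon$.

\begin{theorem}
\label{thm:samples}
(Informal version) Suppose $\pi<1/2$ and $\delta\le1$. From $n$ independent samples of $p^J_{\abar}$, Algorithm~\ref{alg} returns weights with excess $O\big(\delta\pi+\delta\sqrt{\log K/n}\big)$ with high probability. If $\delta=0$, they are exactly optimal with probability at least $1-(4\pi(1-\pi))^{n/2}$.
\end{theorem}

The full version and proof are in Appendix~\ref{app:three}.

\subsection{Algorithm}

The ideal weights minimize $\psi(\alpha)-\langle\alpha,\mu\rangle$, where $\mu=E_{p^\ast}u$. It is therefore enough to estimate $\mu$. Algorithm~\ref{alg} discards the samples whose auxiliary losses are far from the median. It then divides out the pilot prior by importance weighting, and solves a convex program.

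\begin{algorithm}[h]
\caption{Median-screened task reweighting}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} pilot weights $\abar$, samples $\theta_1,\dots,\theta_n$ from $p^J_{\abar}$
\STATE \textbf{Parameter:} variation bound $\delta$
\STATE $c_k\gets$ a median of $u_k(\theta_1),\dots,u_k(\theta_n)$, for $k=1,\dots,K$
\STATE $I\gets\{i:|u_k(\theta_i)-c_k|\le\delta\text{ for all }k\}$; if $I$ is empty, return $\abar$
\STATE $W_i\gets e^{-\langle\abar,u(\theta_i)\rangle}$ for $i\in I$
\STATE $\hat\mu\gets\sum_{i\in I}W_i\,u(\theta_i)\big/\sum_{i\in I}W_i$
\STATE \textbf{Return} $\tilde\alpha\in\argmin_{\alpha\in\cA}\{\psi(\alpha)-\langle\alpha,\hat\mu\rangle\}$
\end{algorithmic}
\end{algorithm}

\section{Examples}

We compare the guarantees on two explicit families with $K=2$. Sec.~\ref{sec:ex1} shows that Theorem~\ref{thm:surrogate} is tight and measures its gain over~\eqref{eq:old}. Sec.~\ref{sec:ex2} asks whether the surrogate objective still works without separation. The constructions are verified in Appendix~\ref{app:examples}.

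\subsection{The New Bound is Tight}
\label{sec:ex1}

\begin{proposition}
\label{prop:tight}
Fix $\xi\in(0,1)$. For every sufficiently small $\eta>0$ and every $c\in[3,1/\eta]$, there is an instance satisfying \textup{(S1)--(S3)} with $z_\ast/x_\ast=\gamma_2/x_\ast=\eta$ and $L=\log(7c/\eta)$. As $\eta\to0$, uniformly in $c$, these instances satisfy
\[
\cE(\ahat)\sim\frac{1-\xi}{e}\,\eta L,\qquad U\sim c\,\eta L .
\]
\end{proposition}

Since $\xi$ is arbitrary, the constant $1/e$ is optimal. For $c=1/\eta$, the earlier bound diverges like $2\log(1/\eta)$. On the same instances Theorem~\ref{thm:surrogate} gives the correct order $\eta\log(1/\eta)$, and the minimax weights have zero excess.

\subsection{The Surrogate Objective can Fail at Any Small Overlap}
\label{sec:ex2}

\begin{proposition}
\label{prop:fail}
For every $\varepsilon\in(0,1)$ there is an instance satisfying \textup{(S1)}, with $\gamma_2/x_\ast\le\varepsilon$, on which every minimizer of $f$ has $\cE(\ahat)\ge\log(1/\varepsilon)$.
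\end{proposition}

Small overlap alone therefore gives no guarantee for~\eqref{eq:surrogate}, and a different rule is necessary in Theorem~\ref{thm:minimax}. The minimax weights again have zero excess on these instances.

\section{Related Work}

\paragraph{Adaptive Task Reweighting}
Task weights can be adjusted through gradient norms~\cite{chen2018gradnorm} or through agreement with the main gradient~\cite{du2018adapting,lin2019adaptive}. The closest work to ours is~\cite{shi2020}. The surrogate prior, the objective~\eqref{eq:surrogate} and the idea of measuring overlap all come from that paper. We know of no later improvement of~\eqref{eq:old}, and of no lower bound for it. Later theory studies other criteria. Chen et al.~\cite{chen2022} prove learning guarantees for weighted representation learning, and Liu et al.~\cite{liu2026} derive optimal auxiliary weights for linear regression. Reznik~\cite{reznik2026} optimizes the exponent of a power prior under predictive log-loss. These results concern prediction error, whereas~\eqref{eq:excess} concerns the prior itself.

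\paragraph{Aggregation of Densities}
Butucea et al.~\cite{butucea2016} aggregate densities through convex combinations of their logarithms. They prove optimal Kullback--Leibler oracle inequalities relative to the best single density. The last line of Algorithm~\ref{alg} is an unpenalized likelihood fit in the same kind of family. However, their samples come from the target density, and such samples are not available here.

\paragraph{Robust Estimation and Minimax Regret}
Under Definition~\ref{def:adm}, the posterior is a tilted version of $p^\ast$, contaminated in the sense of Huber~\cite{huber1964}. Horowitz and Manski~\cite{horowitz1995} studied the set of distributions consistent with contaminated data. Minimax regret over sets of this kind is the approach of Manski~\cite{manski2007} and Stoye~\cite{stoye2007} to incomplete data, and~\eqref{eq:minimax} follows it. Rejecting points far from the median is also classical~\cite{hampel1985}, as is the two-point method of our lower bounds. The step that gives the exact leading constant for every $K$ is Lemma~\ref{lem:regret}. It bounds the regret through the integral of the upper envelope of the candidate priors, which is known in universal coding as the Shtarkov sum~\cite{shtarkov1987}.

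\section{Conclusion}

In this work, we determined how accurately auxiliary task weights can be chosen in the framework of~\cite{shi2020}. For the surrogate objective, the worst-case excess in the flat, separated setting is $(1/e+o(1))\,\eta L$. Over all rules, and without flatness or separation, it is $(1+O(\delta))\,\delta\varepsilon$ below the threshold $\varepsilon=1$. A median-screened estimator attains this order from posterior samples when $\delta$ is bounded and $\varepsilon<1/2$.

\section*{Broader Impact}

This work is theoretical. It may help to decide when automatic reweighting can be trusted with few labels. The guarantees depend on properties of the unknown true prior, so they do not replace validation on the main task.

\appendix

\section{Additional Discussion and Proofs}

This section treats the three problems of Sec.~\ref{sec:approach} in order. We use the convention $0\log0=0$.

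\subsection{Full Version and Proof of Theorem 1 (P1)}
\label{app:one}

We first decompose the objective, then state the assumptions, and then prove the theorem. In this subsection $0<C_3<\infty$ and $C_4<\infty$, as is implicit in~\eqref{eq:old}. The integrals over $\Sbar$ then converge absolutely, because $|ab\log(a/b)|\le a^2+b^2$. Also $\gamma_1>0$, because all $p_\alpha$ are bounded below by one positive multiple of $\min_ke^{u_k}$.

Let $A_\alpha$ and $I_\alpha$ be the means of $\log(p^m/p_\alpha)$ under $p^J_\alpha$ conditioned on $S$ and on $\Sbar$, respectively. Then
\begin{equation}
\label{eq:split}
f(\alpha)=\frac{x_\alpha A_\alpha+z_\alpha I_\alpha}{x_\alpha+z_\alpha}.
\end{equation}
Jensen's inequality, applied to $p^m/p_\alpha$ and to its reciprocal, gives
\begin{equation}
\label{eq:jensen}
\log\frac{z_\alpha}{C_4}\le I_\alpha\le\log\frac{C_3}{z_\alpha},\qquad A_\alpha\ge\log\frac{x_\alpha}{\int_Sp_\alpha^2}.
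\end{equation}
The split~\eqref{eq:split} and the two bounds on $I_\alpha$ are from~\cite{shi2020}.

\begin{assumption}
\label{ass:osc}
Each of $\log p^\ast,\log p^m,u_1,\dots,u_K$ is finite on $S$ and has oscillation at most $\omega$ there.
\end{assumption}

\begin{assumption}
\label{ass:sep}
$f(\ahat)\le\log(\gamma_1/C_4)$.
\end{assumption}

Condition (S1) is Assumption~\ref{ass:osc} with $\omega=0$. In that case $A_\alpha=KL_\alpha+C_1$, so the left side of (S2) is at least $f(\astar)\ge f(\ahat)$. Hence (S2) implies Assumption~\ref{ass:sep}. We do not need (S3).

\begin{thmone}
(Formal version) Let $\ahat$ minimize $f$, and put $b=\eta L/(1+\eta)$. Under Assumptions~\ref{ass:osc} and~\ref{ass:sep},
\begin{equation}
\label{eq:one-a}
\cE(\ahat)\le b+3\omega^2 .
\end{equation}
If $\omega=0$, then $L\ge0$ and, in addition,
\begin{equation}
\label{eq:one-b}
\cE(\ahat)\le\eta\left(\sqrt{\frac{L+2}{e}}+\sqrt{\frac{e^{b}}{2}}\right)^{2}.
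\end{equation}
\end{thmone}

\begin{proof}
\emph{Step 1: comparison with $\astar$.}
By~\eqref{eq:jensen} and Assumption~\ref{ass:sep}, $I_{\ahat}\ge f(\ahat)$. Since~\eqref{eq:split} is a convex combination with $x_{\ahat}>0$, this forces $A_{\ahat}\le f(\ahat)$. By~\eqref{eq:jensen} and~\eqref{eq:eta}, $I_{\astar}-A_{\astar}\le L$. Therefore
\begin{equation}
\label{eq:chain}
A_{\ahat}\le f(\ahat)\le f(\astar)=A_{\astar}+\frac{\eta}{1+\eta}(I_{\astar}-A_{\astar})\le A_{\astar}+b .
\end{equation}

Fix $\alpha$. On $S$, the functions $F=\log(p^m/p_\alpha)$ and $H=\log(p^mp_\alpha/p^\ast)$ have oscillations at most $2\omega$ and $3\omega$. The densities proportional to $p^\ast e^{tH}$, $0\le t\le1$, run from $p^\ast$ to $p^J_\alpha$ conditioned on $S$. Along this path, the derivative of the mean of $F$ is $\operatorname{Cov}(F,H)$. A standard deviation is at most half the oscillation, so this covariance is at most $\frac32\omega^2$ in absolute value. Hence
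\[
\left|A_\alpha-E_{p^\ast}\log\frac{p^m}{p_\alpha}\right|\le\tfrac32\omega^2 .
\]
Applying this at $\ahat$ and $\astar$ in~\eqref{eq:chain} proves~\eqref{eq:one-a}.

\emph{Step 2: comparison along a segment.}
From now on $\omega=0$, and we write $\Delta=\cE(\ahat)$. Step 1 gives $0\le\Delta\le b$, so $L\ge0$. Let $\alpha_t=(1-t)\astar+t\ahat$, and let $a_t$ be the value of $p_{\alpha_t}$ on $S$. Define
\[
w=\frac{p^m}{m_0},\qquad h_t=\frac{p_{\alpha_t}}{a_t},\qquad\nu(F)=\frac1v\int_{\Sbar}F .
\]
Then $h_t=h_0^{1-t}h_1^t$, $\nu(wh_0)=\eta$, $\nu(w^2)=B$ and $a_0/a_1=e^\Delta$. Moreover,
\begin{equation}
\label{eq:G}
f(\alpha_t)=\log\frac{m_0}{a_t}+G_t=C_1+KL_{\alpha_t}+G_t,\qquad G_t=\frac{\nu\big(wh_t\log(w/h_t)\big)}{1+\nu(wh_t)} .
\end{equation}
Put $g=G_1$. The first inequality in~\eqref{eq:chain} says that $g\ge0$. Define, pointwise in $\theta$,
\[
\phi(h)=wh\big(\log(w/h)-g\big).
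\]
By~\eqref{eq:G}, $\nu(\phi(h_1))=g$ and $\nu(\phi(h_t))-g=(1+\nu(wh_t))(G_t-g)$.

Fix $t\in(0,1)$. Convexity gives $KL_{\ahat}-KL_{\alpha_t}\ge(1-t)\Delta$. Since $f(\ahat)\le f(\alpha_t)$, it follows that $0\le(1-t)\Delta\le G_t-g$. Thus
\begin{equation}
\label{eq:segment}
(1-t)\Delta\le\nu\big(\phi(h_t)-\phi(h_1)\big).
\end{equation}

\emph{Step 3: a pointwise bound.}
Points with $w=0$ contribute nothing. Elsewhere put $r=\log(w/h_0)$.

Suppose first that $h_1\le h_0$, so that $h_s=h_0e^{-sy}$ for some $y\ge0$. For $x\ge0$ we have $xe^{-x}\le1/e$ and $x(x-1)e^{-x}\le1/e$. (The second function has its maximum at $(3+\sqrt5)/2$, where it is below $0.31$.) Using these with $x=sy$, together with $g\ge0$, we get
\[
-\frac{d}{ds}\phi(h_s)=wh_0\,ye^{-sy}(r-g+sy-1)\le\frac{wh_0(r^++1)}{es}.
\]
Integrating over $[t,1]$ bounds $\phi(h_t)-\phi(h_1)$ by $e^{-1}wh_0(r^++1)\log(1/t)$.

Suppose next that $h_1>h_0$. The inequality $1+\log x\le x$ gives
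\[
-\phi'(h)=w\big(1+\log(e^gh/w)\big)\le e^gh .
\]
Integrating over $[h_t,h_1]$ bounds $\phi(h_t)-\phi(h_1)$ by $e^gh_1^2/2$. In both cases,
\begin{equation}
\label{eq:pointwise}
\phi(h_t)-\phi(h_1)\le\frac{\log(1/t)}{e}\,wh_0(r^++1)+\frac{e^g}{2}h_1^2 .
\end{equation}

\emph{Step 4: integration.}
Since $r^+\le\log(1+w/h_0)$ and $L\ge0$, Jensen's inequality gives
\[
\nu\big(wh_0(r^++1)\big)\le\eta\big(1+\log(1+B/\eta)\big)\le\eta(L+2).
\]
By~\eqref{eq:G}, Assumption~\ref{ass:sep} reads $e^gC_4\le\gamma_1a_1/m_0$. Also $\gamma_1\le z_\ast=\eta vm_0a_0$. Hence
\[
e^g\nu(h_1^2)\le\frac{e^gC_4}{va_1^2}\le\eta\,\frac{a_0}{a_1}=\eta e^\Delta\le\eta e^b .
\]
Substitute these two bounds and~\eqref{eq:pointwise} into~\eqref{eq:segment}, and use $\log(1/t)\le(1-t)/t$. The result is
\[
\Delta\le\frac{\eta(L+2)}{et}+\frac{\eta e^b}{2(1-t)} .
\]
Minimizing over $t\in(0,1)$ gives~\eqref{eq:one-b}.
\end{proof}

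\begin{corollary}
\label{cor:compare}
Under \textup{(S1)--(S3)}, let $\Lambda=\gamma_1x_\ast/C_5$. Then $\Lambda\ge1$, inequality~\eqref{eq:gain} holds, and $\gamma_2/x_\ast\le U/(2\Lambda)$.
\end{corollary}

\begin{proof}
Under (S1), the left side of (S2) equals $\log(m_0/a_0)+b$, and $\Lambda=\gamma_1a_0/(C_4m_0)$. Therefore
\begin{equation}
\label{eq:S2}
\text{(S2) is equivalent to}\quad\log\Lambda\ge b .
\end{equation}
Theorem~1 gives $b\ge0$, so $\Lambda\ge1$. (This inequality also appears in the proof in~\cite{shi2020}.) With $\rho=\gamma_2^2/C_5$ we obtain
\[
\eta\le\frac{\gamma_2}{x_\ast}=\frac{\gamma_1\gamma_2}{\Lambda C_5}\le\frac\rho\Lambda .
\]
Since $B=C_3C_4/C_5$, condition (S3) gives $\ell:=\log(B/\rho)\ge2$. Hence $U=\rho(\ell-C_1)\ge\rho\ell\ge2\rho$, which proves the last claim. The function $s\mapsto s\log(B/s)$ increases on $(0,B/e]$, so
\[
\eta L\le\frac\rho\Lambda(\ell+\log\Lambda)\le\frac{1+\frac12\log\Lambda}{\Lambda}\,U\le U . \qedhere
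\]
\end{proof}

\subsection{Full Version and Proof of Theorem 2 (P2)}
\label{app:two}

We need one weight vector that is good for all admissible priors. When $\varepsilon<1$, any two of their supports intersect, although there may be no point common to all. The next lemma shows that pairwise intersection suffices. Its proof uses the minimax theorem~\cite{sion1958}: for a continuous convex--concave function on a product of compact convex sets, the minimum and the maximum can be exchanged.

\begin{lemma}
\label{lem:regret}
Let $P_1,\dots,P_n$ be densities, and put $S_i=\{P_i>0\}$. Suppose that any two of the $S_i$ intersect, and that $\osc_{S_i}u_k\le\delta$ for all $i,k$. Then
\[
\min_{\alpha\in\cA}\max_i\cE_{P_i}(\alpha)\le\delta\,\min\Big\{2,\ \int\max_iP_i-1\Big\}.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to bound $\min_\alpha\sum_iQ_i\cE_{P_i}(\alpha)$ for each probability vector $Q$. We may assume that all $Q_i>0$, since deleting a density does not increase the claimed bound. Let $\beta_j$ be ideal weights for $P_j$, and put $\bar P=\sum_iQ_iP_i$. At $\alpha=\sum_jQ_j\beta_j$, convexity gives
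\begin{equation}
\label{eq:bayes}
\sum_iQ_i\cE_{P_i}(\alpha)\le\sum_{i,j}Q_iQ_j\int P_i\log\frac{p_{\beta_i}}{p_{\beta_j}}=\sum_jQ_j\int(P_j-\bar P)F_j,
\end{equation}
where $F_j=\log p_{\beta_j}$. Subtracting a constant from $F_j$ does not change the right side.

Each $F_j$ has oscillation at most $\delta$ on each $S_i$. By pairwise intersection, its oscillation on $T=\bigcup_iS_i$ is at most $2\delta$. Centering $F_j$ at the midpoint of its range therefore bounds~\eqref{eq:bayes} by $2\delta$.

For the other bound, let $\kappa(\theta)=\sum_iQ_i\mathbf 1\{\theta\in S_i\}$, which lies in $(0,1]$ on $T$. We claim that for $\theta,\theta'\in T$,
\begin{equation}
\label{eq:pair}
|F_j(\theta)-F_j(\theta')|\le\frac{\delta}{2\kappa(\theta)}+\frac{\delta}{2\kappa(\theta')}.
\end{equation}
If some $S_i$ contains both points, the left side is at most $\delta$ and the right side is at least $\delta$. Otherwise $\kappa(\theta)+\kappa(\theta')\le1$, so $1/\kappa(\theta)+1/\kappa(\theta')\ge4$ and the right side is at least $2\delta$. This proves~\eqref{eq:pair}. Consequently $c_j=\sup_T\{F_j-\delta/(2\kappa)\}$ satisfies
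\[
|F_j-c_j|\le\frac{\delta}{2\kappa}\quad\text{on }T .
\]
At a given point, $P_j-\bar P$ can be positive only if the point lies in $S_j$. Hence
\[
\sum_jQ_j|P_j-\bar P|=2\sum_jQ_j(P_j-\bar P)^+\le2\kappa\,\big(\max_iP_i-\bar P\big).
\]
The last two displays bound~\eqref{eq:bayes} by $\delta\int(\max_iP_i-\bar P)=\delta(\int\max_iP_i-1)$.
\end{proof}

\begin{thmtwo}
(Formal version) Let $K\ge2$ and $\delta\ge0$. If $0\le\varepsilon<1$, then
\[
\delta\max\Big\{\varepsilon e^{-\delta},\ \tfrac1{24}\min\{1,\varepsilon e^\delta\}\Big\}\le\cR_K(\delta,\varepsilon)\le\delta\min\big\{\varepsilon e^{2\delta},\ 4\varepsilon e^\delta,\ 2\big\}.
\]
If $\varepsilon\ge1$, then $\cR_K(\delta,\varepsilon)=\infty$.
\end{thmtwo}

\begin{proof}[Proof of the upper bound]
Fix an instance, and let $R$ denote the claimed upper bound. The sets $\{\alpha:\cE_P(\alpha)\le R\}$ are compact. It therefore suffices to show that any finitely many of them, with $P$ admissible, have a common point. Take admissible $P_1,\dots,P_n$ with constants $\lambda_i$ and sets $S_i=\{P_i>0\}$. Put
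\[
X_i=\max_\alpha\int\lambda_iP_i\,p_\alpha\in(0,\infty).
\]

If $S_i$ and $S_j$ were disjoint, then $\lambda_jP_j\le p^m-\lambda_iP_i$, and~\eqref{eq:adm} would give $X_j\le\varepsilon X_i$. By symmetry $X_i\le\varepsilon X_j$, which is impossible for $\varepsilon<1$. So Lemma~\ref{lem:regret} applies, and it already gives the bound $2\delta$.

Relabel so that $\lambda_1$ is the smallest $\lambda_i$. Let $q=p_\alpha$ attain the maximum in $X_1$, and let $T=\bigcup_iS_i$. Since $\max_iP_i\le\mathbf 1_T\,p^m/\lambda_1$,
\begin{equation}
\label{eq:envelope}
\int\max_iP_i-1\le\frac1{\lambda_1}\int_T(p^m-\lambda_1P_1)\le\frac{\varepsilon X_1}{\lambda_1\inf_Tq}.
\end{equation}
We have $X_1/\lambda_1\le\sup_Tq$ and $\osc_T\log q\le2\delta$. Thus~\eqref{eq:envelope} is at most $\varepsilon e^{2\delta}$.

It remains to prove the bound $4\delta\varepsilon e^\delta$. For $\varepsilon>1/2$ it follows from the bound $2\delta$. Let $\varepsilon\le1/2$. For every $j$ we have $X_j\le\sup_\alpha\int p^mp_\alpha\le(1+\varepsilon)X_1$, and so
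\[
\int_{\Theta\setminus S_j}\lambda_1P_1q\le\int(p^m-\lambda_jP_j)\,q\le\varepsilon X_j\le\tfrac34X_1 .
\]
It follows that $\lambda_1\sup_{S_j}q\ge\int_{S_j}\lambda_1P_1q\ge X_1/4$. Since $\osc_{S_j}\log q\le\delta$ and $j$ is arbitrary, $\lambda_1\inf_Tq\ge e^{-\delta}X_1/4$. Thus~\eqref{eq:envelope} is at most $4\varepsilon e^\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We may take $K=2$, since repeating a task does not change the family of priors. Each construction consists of disjoint intervals, with $p^m$ uniform on their union. Each candidate $P$ is uniform on some of these intervals, and $\lambda P=p^m$ there.

We always add one more interval, of length $V$, on which $p^m=0$ and $u=0$. Then $\psi(\alpha)-\log V\to0$ uniformly as $V\to\infty$. The ratio of the supremum to the maximum in~\eqref{eq:adm} therefore converges to the value obtained by treating $\psi$ as constant. So do the excesses, uniformly in $\alpha$. We compute these limits. In (i) and (ii) we may assume $\varepsilon>0$. We fix $\varepsilon'\in(0,\varepsilon)$, so that the candidates are admissible for large $V$, and let $\varepsilon'\uparrow\varepsilon$ at the end.

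(i) Let $s=\varepsilon'e^{-\delta}$. Take intervals $J_0,J_+,J_-$ of lengths $1-s,s,s$. On them let $u_1=(0,\delta,-\delta)$ and $u_2=-u_1$. Let $P_\pm$ be uniform on $J_0\cup J_\pm$. On either support, each $u_k$ has oscillation $\delta$. The ratio in~\eqref{eq:adm} is $se^\delta/(1-s+se^\delta)\le\varepsilon'$. With $y=\alpha_1-\alpha_2$, the two excesses are $(1\mp y)s\delta$. One of them is at least $s\delta=\delta\varepsilon'e^{-\delta}$.

(ii) Let $l=\varepsilon'e^\delta/2$ and $s=l/(1+l)$. Take intervals $J_1,J_2,J_3$ of lengths $\frac12,\frac12,l$. On them let
\[
u_1=(\delta,0,0),\qquad u_2=\big(\tfrac\delta2,\tfrac\delta2,-\tfrac\delta2\big)+\tfrac{s\delta}4 .
\]
Both have oscillation $\delta$. Let $P$ be uniform on $J_1\cup J_2$, and let $P'=p^m$. The ratio in~\eqref{eq:adm} is zero for $P'$. For $P$ it is at most $l/(e^\delta/2)=\varepsilon'$, because $u_1,u_2\le0$ on $J_3$. The mean of $u_2-u_1$ is $s\delta/4$ under $P$ and $-s\delta/4$ under $P'$. The excesses are thus $\alpha_1s\delta/4$ and $\alpha_2s\delta/4$. One of them is at least $s\delta/8$, and $s\ge\frac13\min\{1,\varepsilon'e^\delta\}$.

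(iii) Let $\varepsilon\ge1$. Take two unit intervals, with $u_1=(0,-M)$ and $u_2=(-M,0)$. By symmetry, the uniform density on either interval is $(0,1)$-admissible for every $V$. The excesses are $M\alpha_2$ and $M\alpha_1$. One of them is at least $M/2$, and $M$ is arbitrary.
\end{proof}

\begin{remark}
Theorem~2 also applies under Assumption~\ref{ass:osc}. With $\lambda=\inf_S(p^m/p^\ast)$ we have $p^m\le e^{2\omega}\lambda p^\ast$ on $S$. Hence $p^\ast$ is admissible with $\delta=\omega$ and $\varepsilon=e^{2\omega}(1+\gamma_2/x_\ast)-1$. When this is below $1$, the minimax weights have excess $O(\omega\gamma_2/x_\ast+\omega^2)$, without Assumption~\ref{ass:sep}.
\end{remark}

\subsection{Full Version and Proof of Theorem 3 (P3)}
\label{app:three}

We use Hoeffding's inequality~\cite{hoeffding1963}. The average of $N$ independent variables, each confined to an interval of length $a$, exceeds its mean by more than $a\tau$ with probability at most $e^{-2N\tau^2}$.

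\begin{thmthree}
(Formal version) Suppose that $\lambda p^\ast\le p^m$, that $\osc_Su_k\le\delta$ for all $k$, and that $\pi<1/2$ in~\eqref{eq:pi}. Run Algorithm~\ref{alg} on $n$ independent samples from $p^J_{\abar}$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta-(4\pi(1-\pi))^{n/2}$,
\[
\cE(\tilde\alpha)\le\delta e^{2\delta}\left(4\pi+6\sqrt{\frac{\log(3K/\zeta)}{n}}\right).
\]
If $\delta=0$, then $\cE(\tilde\alpha)=0$ with probability at least $1-(4\pi(1-\pi))^{n/2}$.
\end{thmthree}

\begin{proof}
Put $\tau=\sqrt{\log(3K/\zeta)/n}$ and $\mu=E_{p^\ast}u$. The posterior is a mixture that gives weight $1-\pi$ to the density $\tilde p\propto p^\ast p_{\abar}$. Call a sample \emph{good} if it comes from this component, and let $N$ be the number of good samples.

If $\pi>0$, Markov's inequality applied to $((1-\pi)/\pi)^{n-N}$ gives $\Pr(N\le n/2)\le(4\pi(1-\pi))^{n/2}$. This is also true for $\pi=0$. By Hoeffding's inequality, $(n-N)/n\le\pi+\tau$ except with probability at most $\zeta/3$. Condition on any set of good indices with $N>n/2$ and $(n-N)/n\le\pi+\tau$.

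\emph{The other samples.} Since the good samples form a strict majority, each $c_k$ lies between $\inf_Su_k$ and $\sup_Su_k$. Hence every good sample is kept, and $|\mu_k-c_k|\le\delta$. Every kept sample therefore satisfies $\|u(\theta_i)-\mu\|_\infty\le2\delta$. The weights $W_i$ of any two kept samples differ by a factor of at most $e^{2\delta}$. So the share of the total weight on samples that are not good is at most
\[
\frac{e^{2\delta}(n-N)}{e^{2\delta}(n-N)+N}\le e^{2\delta}(\pi+\tau).
\]

\emph{The good samples.} Multiply $W=e^{-\langle\abar,u\rangle}$ by a constant so that $1\le W\le e^\delta$ on $S$. This does not change $\hat\mu$. Under $\tilde p$, the variable $W(u_k-\mu_k)$ has mean zero and lies in an interval of length $\delta e^\delta$. Hence, except with conditional probability at most $2Ke^{-2N\tau^2}\le2\zeta/3$,
\[
\Big|\sum_{i\text{ good}}W_i\,(u_k(\theta_i)-\mu_k)\Big|\le N\delta e^\delta\tau\qquad\text{for all }k .
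\]
The total weight of the kept samples is at least $N$. Adding the two contributions gives
\[
\|\hat\mu-\mu\|_\infty\le\delta e^\delta\tau+2\delta e^{2\delta}(\pi+\tau)\le\delta e^{2\delta}(2\pi+3\tau).
\]
Finally, the definition of $\tilde\alpha$ gives $\psi(\tilde\alpha)-\psi(\astar)\le\langle\tilde\alpha-\astar,\hat\mu\rangle$. Therefore
\[
\cE(\tilde\alpha)\le\langle\tilde\alpha-\astar,\hat\mu-\mu\rangle\le2\|\hat\mu-\mu\|_\infty .
\]
This proves the first claim. For $\delta=0$, let $\zeta\to0$.
\end{proof}

\subsection{Notes for Practitioners}

Algorithm~\ref{alg} does not need to know $S$, $\lambda$, $\varepsilon$ or $\pi$. It can also refine the surrogate weights. Under Assumption~\ref{ass:sep} with $\omega=0$, Theorem~1 gives $x_{\ahat}\ge e^{-b}x_\ast$, so the pilot $\abar=\ahat$ has $\pi\le e^b\gamma_2/x_\ast$.

Like~\eqref{eq:surrogate}, the final convex program involves the partition function. Theorem~3 assumes that this program is solved exactly and that the samples are independent. It does not bound the cost of sampling from a neural network posterior. The implementation in~\cite{shi2020} makes a further approximation, replacing~\eqref{eq:surrogate} by gradient matching. We make no claim about that step.

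\section{Settings of the Examples}
\label{app:examples}

In both examples $\alpha=(1-t,t)$ with $t\in[0,1]$, and $p^\ast$ is uniform on an interval $S$ of length $1$. We specify $h_t=e^{\langle\alpha,u\rangle}$, which equals $1$ on $S$. The identity~\eqref{eq:G} holds for any weights under (S1), and we use it to compute $f$.

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $N=7c$, $L=\log(N/\eta)$ and $\sigma=2(1-\xi)\eta L/e$. The space $\Theta$ consists of three disjoint intervals:
\[
\begin{array}{c|ccc}
 & S & O & D\\ \hline
\text{length} & 1 & N & c/\eta\\
p^m & 1/(N+1) & 1/(N+1) & 0\\
h_t & 1 & \eta e^{-t}/N & \eta e^{\sigma t}/c
\end{array}
\]
Since $\log h_t$ is affine in $t$, this defines two auxiliary tasks. All limits below are as $\eta\to0$, uniformly in $t\in[0,1]$ and $c\in[3,1/\eta]$. In particular $L\to\infty$, $\sigma\to0$ and $\eta=o(\sigma)$.

The normalizer is $Z_t=1+\eta e^{-t}+e^{\sigma t}\to2$, and $KL_\alpha=\log Z_t$. Thus
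\[
\frac{d}{dt}KL_\alpha=\frac{\sigma e^{\sigma t}-\eta e^{-t}}{Z_t}\sim\frac{1-\xi}{e}\,\eta L>0 .
\]
So $\astar$ corresponds to $t=0$. There $z_\ast/x_\ast=\eta$ and $B=N$, in agreement with~\eqref{eq:eta}. With $\eta_t=\eta e^{-t}$, we have
\[
G_t=\frac{\eta_t(L+t)}{1+\eta_t},\qquad \frac{dG_t}{dt}=\frac{\eta_t}{1+\eta_t}-\frac{\eta_t(L+t)}{(1+\eta_t)^2}\sim-\eta Le^{-t}.
\]
Hence $df/dt\le(-\xi+o(1))\,\eta L/e<0$ on $[0,1]$. The unique minimizer of $f$ is $t=1$, and $\cE(\ahat)\sim(1-\xi)\eta L/e$.

It remains to check the hypotheses and compute $U$. Condition (S1) holds by construction. The overlap $z_\alpha=\eta e^{-t}/((N+1)Z_t)$ decreases in $t$, so $\gamma_2/x_\ast=\eta$ and
\[
\gamma_1\sim\frac{\eta}{2e(N+1)},\qquad\gamma_2\sim\frac{\eta}{2(N+1)}.
\]
Moreover,
\[
C_3=\frac{N}{(N+1)^2},\qquad C_4=\max_t\frac{\eta^2e^{-2t}/N+\eta e^{2\sigma t}/c}{Z_t^2}\sim\frac{\eta}{4c}.
\]
It follows that $\Lambda\sim c/e\ge3/e>1$, while $b\to0$. By~\eqref{eq:S2}, (S2) holds for small $\eta$. Also $\gamma_2/C_3\to0$ and $\gamma_2/C_4\sim2c/(7c+1)<2/7<1/e$, so (S3) holds. Finally $\rho=\gamma_2^2/C_5\sim c\eta$, and
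\[
U=\rho\log\frac{N(N+1)}{\rho}=\rho\,(L+O(1))\sim c\,\eta L .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $\Theta$ consist of $S$ and a second unit interval $O$, and put $w=\varepsilon/2$. Let $p^m$ equal $m_0=1/(1+w)$ on $S$ and $wm_0$ on $O$. On $O$, let $h_t=h=e^{Mt}$ with $M>0$. Then $KL_\alpha=\log(1+h)$, so $\astar$ corresponds to $h=1$. We have $x_\ast=m_0/2$ and $\gamma_2\le wm_0$, and hence $\gamma_2/x_\ast\le\varepsilon$. By~\eqref{eq:G},
\[
f(\alpha)-C_1=\log(1+h)+\frac{wh}{1+wh}\log\frac wh .
\]
For $1\le h\le1/w$, the last logarithm is negative and its coefficient is at most $1/2$. The expression is then at least $\frac12\log w$. As $h\to\infty$, it tends to $\log w<\frac12\log w$. So for large $M$ every minimizer has $h>1/w$, and its excess is
\[
\log\frac{1+h}{2}\ge\log\frac1{2w}=\log\frac1\varepsilon .
\]
This completes the proof. \qed

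\end{document}
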